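# Self-Dual Cones of Squares and a Converse of the Lyapunov Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of interior-point methods over symmetric cones in Rangarajan [11] uses the self-duality of the cone of squares and a Lyapunov lemma. We ask whether these tools exist outside Euclidean Jordan algebras. We prove that a finite-dimensional commutative real algebra with an identity and an associative inner product is a Jordan algebra as soon as its cone of sums of squares is self-dual for that inner product. Neither homogeneity nor power-associativity is assumed. We also prove that a proper cone in $\mathbb R^n$ is symmetric if its complementarity condition can be written as $n$ bilinear equations that obey the Lyapunov lemma for a nonempty open set of right-hand sides.

## 1 Introduction

Primal-dual interior-point methods (IPMs) have their most complete theory over symmetric cones, the self-scaled cones of Nesterov and Todd [9]. Such a cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra, and complementarity becomes the bilinear equation $x\bullet s=0$. Schmieta and Alizadeh [14] analysed feasible-IPMs based on this equation, and Rangarajan [11] treated infeasible-IPMs. To keep his iterates in a wide neighborhood of the central path, Rangarajan proved a Lyapunov lemma: for $x\in\operatorname{int}\mathcal K$ and $w\in\mathcal K$, the equation $x\bullet s=w$ has a solution $s\in\mathcal K$.

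In [11] the algebra is defined by four axioms: commutativity, an identity element, an associative inner product, and the Jordan identity. The first three are easy to satisfy. For instance, the third derivative of any logarithmically homogeneous barrier gives a product that obeys them. Self-duality and the Lyapunov lemma can both be stated without the fourth axiom, so it is natural to ask whether they can hold without it. One can also ask whether a nonsymmetric cone can have a Lyapunov lemma for some other bilinear form of complementarity.

Earlier routes to the Jordan identity start from an algebraic identity or from maps of the cone. Jordan, von Neumann and Wigner [6] derive it from power-associativity and formal reality. The Koecher–Vinberg theorem (see [3]) builds a Jordan product from self-duality and homogeneity. Bellissard and Iochum [2] use homogeneity in the sense of Connes. Barnum, Ududec and van de Wetering [1] keep homogeneity and replace self-duality by transitivity on pure states. Other characterizations assume a sequential product [19] or a gauge-reversing bijection [12, 18].

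Without the Jordan identity less is known. Papp and Alizadeh [10] describe sum-of-squares cones of general algebras by semidefinite constraints. The Norton inequality $\langle x^2,y^2\rangle\ge\|x\bullet y\|^2$ gives one half of self-duality, and it holds in non-Jordan algebras such as the Griess algebra (see Fox [4]). Rudolf, Noyan, Papp and Alizadeh [13] and Gowda and Tao [5] count the bilinear equations satisfied by the complementary pairs of a cone. Having enough equations does not single out symmetric cones, since every homogeneous cone has enough.

We answer both questions in the negative. Under the first three axioms, self-duality of the cone of sums of squares for the associative inner product is equivalent to the Jordan identity (Theorem 3.6), and so is the Lyapunov lemma (Corollary 3.11). Thus, for these cones, the homogeneity required by the Koecher–Vinberg theorem is automatic. Next we discard all four axioms. A proper cone of dimension $n$ is symmetric if and only if its complementarity condition can be expressed by $n$ bilinear equations that satisfy the Lyapunov lemma for a nonempty open set of right-hand sides (Theorem 3.9). We have not found either characterization in the literature.

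Section 2 gives the definitions and the known results that we use. Section 3 proves the two theorems and tests their hypotheses on examples. We close with two open questions, and one computation is left to the appendix.

## 2 Euclidean Algebras and Proper Cones

All vector spaces are real and finite-dimensional. A cone $\mathcal K$ is *proper* if it is closed, convex and pointed, with nonempty interior. Its dual is $\mathcal K^*:=\{s:\langle x,s\rangle\ge0\text{ for all }x\in\mathcal K\}$. It is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is homogeneous and self-dual for some inner product.

**Definition 2.1** *A Euclidean algebra with identity is a nonzero inner product space $\mathcal J$ with a bilinear product $\bullet$ and an element $e$ such that, for all $x,y,z\in\mathcal J$,*

1. $x\bullet y=y\bullet x$;
2. $e\bullet x=x$;
3. $\langle x\bullet y,z\rangle=\langle x,y\bullet z\rangle$.

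*Its cone of sums of squares is $\mathcal K(\mathcal J):=\{u_1^2+\dots+u_m^2:\ m\ge1,\ u_i\in\mathcal J\}$, where $u^2:=u\bullet u$.*

We write $L(x)y:=x\bullet y$. By the third axiom, $L(x)$ is self-adjoint. The algebra is a Euclidean *Jordan* algebra if it also satisfies the Jordan identity $L(x)L(x^2)=L(x^2)L(x)$. If the set of squares is itself self-dual, then it is convex and equals $\mathcal K(\mathcal J)$. So working with sums of squares only weakens our hypothesis.

**Example** The space $\mathcal S^n$ of real symmetric matrices, with $X\bullet Y=(XY+YX)/2$ and the trace inner product, is a Euclidean Jordan algebra. More generally, let $F$ be a logarithmically homogeneous barrier with positive definite Hessian at a point $e$. Put
$$\langle u,v\rangle:=F''(e)[u,v],\qquad \langle u\bullet v,z\rangle:=-\tfrac12F'''(e)[u,v,z].$$
Since $F'''(e)[e,\cdot,\cdot]=-2F''(e)$, this defines a Euclidean algebra with identity.

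The next lemma is essentially a special case of the description in [10].

**Lemma 2.2** *The cone $\mathcal K=\mathcal K(\mathcal J)$ is proper,*
$$\mathcal K^*=\{x:L(x)\succeq0\},\qquad \operatorname{int}\mathcal K^*=\{x:L(x)\succ0\},$$
*and $e$ is interior to both cones. If $x\in\mathcal K^*$ and $\langle x,u^2\rangle=0$, then $x\bullet u=0$.*

**Proof :** As $\langle u^2,e\rangle=\|u\|^2$, the compact set $\{u^2:\|u\|=1\}$ lies in a hyperplane that misses the origin. It generates $\mathcal K$, which is therefore closed and pointed. Squaring has derivative $2I$ at $e$, so $e\in\operatorname{int}\mathcal K$. The rest follows from $\langle x,u^2\rangle=\langle u,L(x)u\rangle$ and $L(e)=I$. □

We recall what is known in the Jordan case.

**Theorem 2.3 (Chapter III, [3])** *In a Euclidean Jordan algebra, $\mathcal K(\mathcal J)$ is the set of squares, and it is self-dual and homogeneous. For $x,s$ in this cone, $\langle x,s\rangle=0$ if and only if $x\bullet s=0$. Every symmetric cone arises in this way.*

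**Lemma 2.4 (Lyapunov lemma; Lemma 2.12 in [11])** *In a Euclidean Jordan algebra with cone of squares $\mathcal K$, for every $x\in\operatorname{int}\mathcal K$ and $w\in\mathcal K$ there is an $s\in\mathcal K$ with $x\bullet s=w$.*

For any proper cone $\mathcal K$, the Lie algebra of its automorphism group is
$$\mathfrak g(\mathcal K):=\{M:\ \exp(tM)\mathcal K=\mathcal K\text{ for all }t\in\mathbb R\}.$$
Part 1 below is a variant of the criterion of Schneider and Vidyasagar [15], in which only one normal is tested at each boundary point.

**Lemma 2.5** *Let $\mathcal K$ be a proper cone and $x_0\in\operatorname{int}\mathcal K$.*

1. *Let $M$ be a linear operator. If every $x\in\partial\mathcal K$ admits a nonzero $s\in\mathcal K^*$ with $\langle x,s\rangle=\langle Mx,s\rangle=0$, then $M\in\mathfrak g(\mathcal K)$.*
2. *If $R\in\mathfrak g(\mathcal K)$ and $Rx_0=0$, then all eigenvalues of $R$ have real part zero. If $R$ is also nilpotent or self-adjoint, then $R=0$.*

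**Proof :** Let $S$ be the compact set $\{s\in\mathcal K^*:\langle x_0,s\rangle=1\}$, and put $\lambda(x):=\min_{s\in S}\langle x,s\rangle$. This function is positive exactly on $\operatorname{int}\mathcal K$ and zero exactly on $\partial\mathcal K$. For any $x$, the hypothesis at the boundary point $x-\lambda(x)x_0$ gives an $s\in S$ with
$$\langle x,s\rangle=\lambda(x),\qquad \langle Mx,s\rangle=\lambda(x)\langle Mx_0,s\rangle .$$

The function $\varphi(t):=\lambda(\exp(tM)x)$ is locally Lipschitz. Suppose it is differentiable at $t_0$, and choose $s$ as above for the point $\exp(t_0M)x$. Then $\langle\exp(tM)x,s\rangle\ge\varphi(t)$ with equality at $t_0$, so $\varphi'(t_0)=\varphi(t_0)\langle Mx_0,s\rangle$. Hence $|\varphi'|$ is bounded almost everywhere by a constant times $|\varphi|$. By Gronwall's inequality, $\varphi(0)>0$ implies $\varphi(t)>0$ for all real $t$. This proves part 1.

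In part 2, $\exp(tR)$ preserves the compact set $\mathcal K\cap(x_0-\mathcal K)$, which has nonempty interior. So $\exp(tR)$ is bounded for $t\in\mathbb R$, and the assertions follow. □

Finally, we need one fact about linear groups.

**Theorem 2.6 (Mostow [8])** *Let $H\subseteq GL(V)$ be a real algebraic group with trivial unipotent radical, so that it acts completely reducibly. Then $H$ is closed under taking adjoints for some inner product on $V$.*

## 3 Characterizations and Analysis

### 3.1 Problem background

Let $\mathcal K$ be a proper cone in an inner product space $V$, and let $A:V\to Y$ be linear and surjective. Consider
$$(P)\ \ \min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad (D)\ \ \max\{\langle b,y\rangle_Y:A^*y+s=c,\ s\in\mathcal K^*\}.$$
A feasible pair is optimal if $\langle x,s\rangle=0$. To obtain a square system for Newton's method, one replaces this scalar equation by $x\diamond s=0$, where $\diamond:V\times V\to V$ is bilinear. The link with optimality is one or both of the following implications, for $x\in\mathcal K$ and $s\in\mathcal K^*$:

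- **(C1)** $\langle x,s\rangle=0$ implies $x\diamond s=0$.
- **(C2)** $x\diamond s=0$ implies $\langle x,s\rangle=0$.

Perturbing the right-hand side gives the equations of the center with weight $w$:
$$Ax=b,\qquad A^*y+s=c,\qquad x\diamond s=w,\qquad x\in\mathcal K,\ s\in\mathcal K^*.\tag{3.1}$$
For a set of weights $\Omega\subseteq V$, the Lyapunov lemma has a primal and a dual form:

- **(L1)** For all $w\in\Omega$ and $x\in\operatorname{int}\mathcal K$, there is an $s\in\mathcal K^*$ with $x\diamond s=w$.
- **(L2)** For all $w\in\Omega$ and $s\in\operatorname{int}\mathcal K^*$, there is an $x\in\mathcal K$ with $x\diamond s=w$.

In a Euclidean Jordan algebra we have $\mathcal K=\mathcal K^*$, and all four conditions hold with $\diamond=\bullet$ and $\Omega=\operatorname{int}\mathcal K$. We first examine the equality $\mathcal K=\mathcal K^*$ and then the four conditions.

### 3.2 Self-duality and the Jordan identity

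Until Theorem 3.6, $\mathcal J$ is a Euclidean algebra with identity whose cone $\mathcal K=\mathcal K(\mathcal J)$ satisfies $\mathcal K=\mathcal K^*$. Our aim is a spectral decomposition. The usual proof rests on the Jordan identity, so we shall use the curvature of $\partial\mathcal K$ at an idempotent instead.

If $c^2=c$, then $(e-c)^2=e-c$. Both elements lie in $\mathcal K^*$, so $0\preceq L(c)\preceq I$. Put
$$\mathcal J(c):=\{u:c\bullet u=u\},\qquad W(c):=\big(\mathcal J(c)\oplus\mathcal J(e-c)\big)^\perp .$$
Then $\mathcal J(e-c)=\ker L(c)$, and $0\prec L(c)\prec I$ on $W(c)$. We call a nonzero idempotent $c$ *primitive* if $\mathcal J(c)=\mathbb Rc$. A *frame* is a list of primitive idempotents with pairwise products zero and sum $e$.

**Lemma 3.1**

1. *For each idempotent $c$, the space $\mathcal J(c)$ is a subalgebra and $\mathcal J(c)\bullet\mathcal J(e-c)=0$. If $b\in\mathcal J(c)\oplus\mathcal J(e-c)$, then $L(b)$ preserves $W(c)$.*
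2. *Frames exist, and each primitive idempotent belongs to a frame.*

**Proof :** Let $d=e-c$ and $u\in\mathcal J(c)$. Then $\langle u^2,d^2\rangle=\langle u,d\bullet u\rangle=0$. Since $u^2\in\mathcal K^*$, Lemma 2.2 gives $u^2\bullet d=0$, that is, $u^2\in\mathcal J(c)$. By polarization $\mathcal J(c)$ is a subalgebra.

If $v\in\mathcal J(d)$, then $u^2$ and $v^2$ lie in orthogonal eigenspaces of $L(c)$. So $u^2\bullet v=0$, again by Lemma 2.2. Squares span $\mathcal J(c)$, because $4u=(c+u)^2-(c-u)^2$. Hence $\mathcal J(c)\bullet\mathcal J(d)=0$. The last assertion of part 1 holds because $L(b)$ is self-adjoint and preserves $\mathcal J(c)\oplus\mathcal J(d)$.

For part 2 we use the standard variational construction of idempotents. Take a list of nonzero idempotents with pairwise products zero and sum $e$. Its members are mutually orthogonal, so there are at most $\dim\mathcal J$ of them. Suppose a member $d$ is not primitive. Let $v$ maximize $\langle v^2,v\rangle$ over the unit vectors of $\mathcal J(d)$ orthogonal to $d$. The Lagrange condition gives $v^2=\alpha d+\beta v$, where $\alpha=1/\|d\|^2>0$.

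As $t^2-\beta t-\alpha$ has two distinct real roots, $d$ and $v$ span an algebra isomorphic to $\mathbb R\times\mathbb R$. So $d$ splits into two nonzero idempotents of $\mathcal J(d)$ with product zero. By part 1 they annihilate the other members of the list. Repeated splitting ends in a frame. We may start from $(e)$, or from $(c,e-c)$ for a primitive $c\ne e$. □

Fix a primitive idempotent $c$, and write $Z:=\mathcal J(e-c)$, $W:=W(c)$ and $C:=L(c)|_W$. For $b\in Z$ define a self-adjoint operator on $W$ by
$$D(b):=L(b^2)-4\,C\,L(b)\,C^{-1}L(b)\,C .\tag{3.2}$$
Call a nonzero $b\in Z$ *exposed* if, for some $g\in Z$, the operator $L(g)|_Z$ is positive semidefinite with kernel $\mathbb Rb$. The following proposition is the main step. The inclusion $\mathcal K\subseteq\mathcal K^*$ bounds $D(b)$ from below, and the reverse inclusion bounds it from above.

**Proposition 3.2** *$D(b)\succeq0$ for every $b\in Z$, and $D(b)=0$ if $b$ is exposed.*

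**Proof :** Fix $a\in W$ and define a quadratic form on $Z$ by
$$m(u):=4\,\big\langle L(u)Ca,\ C^{-1}L(u)Ca\big\rangle .$$
Then $\langle a,D(b)a\rangle=\langle a^2,b^2\rangle-m(b)$. For $z\in W$ and real $t$, the orthogonality of $\mathbb Rc$, $W$ and $Z$ gives
$$0\le\big\langle(c+ta)^2,(b+tz)^2\big\rangle=t^2\Big(\langle z,Cz\rangle+4\langle L(b)Ca,z\rangle+\langle a^2,b^2\rangle\Big)+O(t^3).$$
Taking $z=-2C^{-1}L(b)Ca$ yields $\langle a^2,b^2\rangle\ge m(b)$. Thus $D(b)\succeq0$.

For the opposite inequality we use the following claim, whose proof is in the appendix.

**Claim 3.3** *If $h\in Z$ satisfies $\langle h,u^2\rangle>m(u)$ for all nonzero $u\in Z$, then $\langle h,b^2\rangle\ge\langle a^2,b^2\rangle$ for all $b\in Z$.*

Let $b$ be exposed by $g$, scaled so that $\|b\|=1$, and let $\rho>m(b)$. The form $\rho\|u\|^2-m(u)$ is positive definite on the kernel of the positive semidefinite form $\langle g,u^2\rangle$ on $Z$. By compactness of the unit sphere, for large $\nu$ we have
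$$\rho\|u\|^2+\nu\langle g,u^2\rangle>m(u)\qquad\text{for all nonzero }u\in Z .$$
So the claim applies to $h=\rho(e-c)+\nu g$, and $\langle a^2,b^2\rangle\le\langle h,b^2\rangle=\rho$. Letting $\rho\downarrow m(b)$ gives $\langle a,D(b)a\rangle\le0$. Since $a$ was arbitrary, $D(b)=0$. □

The first consequence is the Peirce decomposition. For a frame $c_1,\dots,c_r$ and $i\neq j$, let
$$\mathcal J_{ij}:=\{u:\ c_i\bullet u=c_j\bullet u=u/2\}.$$
The operators $L(c_k)$ are positive semidefinite with sum $I$, so $c_k\bullet\mathcal J_{ij}=0$ for $k\ne i,j$.

**Lemma 3.4** *For every frame there is an orthogonal decomposition*
$$\mathcal J=\bigoplus_i\mathbb Rc_i\ \oplus\ \bigoplus_{i<j}\mathcal J_{ij}.\tag{3.3}$$
*In particular, the operators $L(c_i)$ commute and have their eigenvalues in $\{0,\frac12,1\}$.*

**Proof :** Take $c=c_i$ and $j\ne i$. On $Z$ we have $L(e-c_i-c_j)=I-L(c_j)$, which is positive semidefinite with kernel $\mathbb Rc_j$. So $c_j$ is exposed. With $B:=L(c_j)|_W\succeq0$, Proposition 3.2 gives
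$$B=4\,CBC^{-1}BC.\tag{3.4}$$

Let $E$ be the range of $B$, and suppose $E\neq0$. Since $BC^{-1}B$ also has range $E$, equation (3.4) shows that $CE=E$. Thus $B$ and $C$ restrict to positive definite operators on $E$. Moreover $B\preceq I-C$, because $e-c_i-c_j$ is an idempotent. Taking determinants on $E$ in (3.4), we obtain
$$1=\det(4C)\det B\ \le\ \det\big(4C(I-C)\big).$$
For $0<\lambda<1$ we have $0<4\lambda(1-\lambda)\le1$, with equality only at $\lambda=\frac12$. Hence $C=\frac12I$ on $E$. Then (3.4) reads $B=2B^2$ on $E$, so $B=\frac12I$ there. We conclude that $L(c_j)W\subseteq\mathcal J_{ij}$, which also holds when $E=0$.

The operator $\sum_{j\ne i}L(c_j)=I-C$ is invertible on $W$, so $W(c_i)\subseteq\sum_{j\ne i}\mathcal J_{ij}$. The range of $L(c_i)$ is $\mathbb Rc_i\oplus W(c_i)$, and these ranges together span $\mathcal J$. So the summands of (3.3) span $\mathcal J$. They are orthogonal because they belong to different joint eigenvalues of the $L(c_k)$. □

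For every primitive $c$ we now have $C=\frac12I$, and (3.2) becomes
$$D(b)=L(b^2)-2L(b)^2\quad\text{on }W(c).\tag{3.5}$$
The second consequence is that a frame can be turned in each off-diagonal direction.

**Lemma 3.5** *Let $c_1,\dots,c_r$ be a frame and $v\in\mathcal J_{ij}$. There is a smooth curve $c(\tau)$ of idempotents in $\mathcal J(c_i+c_j)$, defined for small $|\tau|$, with $c(0)=c_i$ and $c'(0)=v$.*

**Proof :** Take $(i,j)=(1,2)$ and $U:=\mathcal J(c_1+c_2)=\mathbb Rc_1\oplus\mathbb Rc_2\oplus\mathcal J_{12}$. The least eigenvalue of $L(c_2)|_U$ is $0$, and it is simple with eigenvector $c_1$. For small $\tau$, the least eigenvalue $\lambda(\tau)$ of $L(c_2-\tau v)|_U$ is therefore simple and smooth. It has a smooth eigenvector $b=b(\tau)$ with $b-c_1\perp c_1$ and $b(0)=c_1$.

Differentiating the eigenvalue equation at $0$ gives $c_2\bullet b'(0)-v/2=\lambda'(0)c_1$. Hence $\lambda'(0)=0$ and $b'(0)=v$. Put $g:=c_2-\tau v-\lambda(\tau)(c_1+c_2)$. Then
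$$L(g)|_U\succeq0,\qquad \ker L(g)|_U=\mathbb Rb,\qquad b\bullet g=0,\tag{3.6}$$
and $(b,g)\to(c_1,c_2)$ as $\tau\to0$.

We show that $L(b)\succeq0$ on all of $\mathcal J$ for small $\tau$. By Lemma 3.4, $\mathcal J$ is the orthogonal sum of $U$, of $\mathcal J(e-c_1-c_2)$, and of the spaces
$$Y_k:=\mathcal J_{1k}\oplus\mathcal J_{2k}=W(c_k)\cap W(c_1+c_2),\qquad k\ge3 .$$
By Lemma 3.1 all these spaces are invariant under $L(b)$ and $L(g)$, and $L(b)$ vanishes on $\mathcal J(e-c_1-c_2)$.

On $U$, the operator $L(c_1)$ has exactly one eigenvalue below $\frac12$, counted with multiplicity. So for small $\tau$, $L(b)|_U$ has at most one eigenvalue below $\frac14$. That eigenvalue is $0$, since $L(b)g=0$. Thus $L(b)|_U\succeq0$.

On $Y_k$ we apply Proposition 3.2 with $c=c_k$, so that $U\subseteq Z$. Let $f:=e-c_1-c_2-c_k$. The operator $L(f)$ vanishes on $U$ and is positive definite on $Z\cap U^\perp$, and $L(g)$ preserves both spaces. By (3.6), $g+\nu f$ exposes $b$ for large $\nu$. Hence $D(b)=0$.

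Since $D(b+tg)\succeq0$ for all real $t$, the term linear in $t$ must vanish. By (3.5) and $b\bullet g=0$, this says that
$$L(b)L(g)+L(g)L(b)=0\quad\text{on }W(c_k).$$
Let $u\in Y_k$ be a unit eigenvector of $L(b)$ with eigenvalue $\beta\ne0$. The last identity gives $2\beta\langle u,L(g)u\rangle=0$, so $\beta=\langle u,L(b+g)u\rangle$. This is positive for small $\tau$, because $L(b+g)|_{Y_k}$ tends to $\frac12I$. Thus $L(b)|_{Y_k}\succeq0$.

We have proved that $b\in\mathcal K^*=\mathcal K$, so $b=\sum_lu_l^2$. As $\langle b,e-c_1-c_2\rangle=0$, Lemma 2.2 puts every $u_l$ in $U$. As $\langle b,g\rangle=\langle b\bullet g,e\rangle=0$, (3.6) puts every $u_l$ in $\mathbb Rb$. Therefore $b=\theta b^2$ for a scalar $\theta$, and pairing with $e$ gives $\theta=\langle b,e\rangle/\|b\|^2$.

It follows that $c(\tau):=\theta(\tau)b(\tau)$ is an idempotent. Since $v$ is orthogonal to $e$ and $c_1$, we have $\theta(0)=1$ and $\theta'(0)=0$. So $c(0)=c_1$ and $c'(0)=v$. □

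These two lemmas give our first main theorem.

**Theorem 3.6** *A Euclidean algebra with identity satisfies the Jordan identity if and only if $\mathcal K(\mathcal J)=\mathcal K(\mathcal J)^*$.*

**Proof :** Necessity is part of Theorem 2.3. For sufficiency, fix an $r$ for which frames of length $r$ exist.

These frames form a compact set. Indeed, idempotents are bounded, since $\|c\|^2=\langle c,e\rangle$. If $c$ is primitive, then by Lemmas 3.1 and 3.4 the eigenvalue $1$ of $L(c)$ is simple and all other eigenvalues are at most $\frac12$. By continuity of eigenvalues, a limit of primitive idempotents is primitive, and so is any idempotent close enough to a primitive one.

Given $x\in\mathcal J$, choose a frame of length $r$ that maximizes $\sum_k k\,\langle x,c_k\rangle$, as in the classical variational proof of the spectral theorem. For $v\in\mathcal J_{ij}$ take the curve of Lemma 3.5, and replace $c_i,c_j$ by $c(\tau)$ and $c_i+c_j-c(\tau)$. These are idempotents of $\mathcal J(c_i+c_j)$ with product zero. They annihilate the other $c_k$ and are primitive for small $\tau$. So we again have a frame, and differentiating at $\tau=0$ gives $(i-j)\langle x,v\rangle=0$.

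By (3.3), $x=\sum_k\lambda_kc_k$, and hence $x^2=\sum_k\lambda_k^2c_k$. Since the $L(c_k)$ commute, so do $L(x)$ and $L(x^2)$. □

Neither inclusion between $\mathcal K$ and $\mathcal K^*$ suffices, and the identity element cannot be omitted. In the first and third examples, $\bullet$ is the usual product of $\mathcal S^2$ and $P=\operatorname{diag}(1,3)$.

**Example** Put $X*Y:=L(P)^{-1}(X\bullet Y)$, with the inner product $\operatorname{Trace}(X\,L(P)Y)$. This is a Euclidean algebra with identity $P$. Its squares form the homogeneous cone $L(P)^{-1}\mathcal S^2_+$, whose dual is $\mathcal S^2_+$. The inclusion $\mathcal K\subseteq\mathcal K^*$ is exactly the Lyapunov lemma for $P$. It is strict, because $L(P)$ maps the all-ones matrix to a matrix of determinant $-1$. So the algebra is not Jordan, although its cone is self-dual for another inner product.

**Example** On $\mathbb R\times\mathbb C$ with the standard real inner product, put
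$$(t,z)\bullet(t',z'):=\big(tt'+\operatorname{Re}(z\bar z'),\ tz'+t'z+2\bar z\bar z'\big).$$
This is a Euclidean algebra with identity $(1,0)$. For $|z|=1$ we have $(0,z)^2=(1,2\bar z^2)$. Hence $\mathcal K\supseteq\{|z|\le2t\}$ and $\mathcal K^*\subseteq\{|z|\le t/2\}$. So $\mathcal K^*\subsetneq\mathcal K$, and the algebra is not Jordan.

**Example** The product $X*Y:=P^{-1}(X\bullet Y)P^{-1}$ is commutative, and $\operatorname{Trace}(XPYP)$ is an associative inner product for it. Its squares form $\mathcal S^2_+$, which is self-dual for this inner product. Multiplication by the idempotent $\operatorname{diag}(1,0)$ has the eigenvalue $\frac16$, whereas only $0$, $\frac12$ and $1$ can occur in a Jordan algebra.

### 3.3 The Lyapunov lemma over a proper cone

Now $\mathcal K\subseteq V$ is any proper cone and $\diamond:V\times V\to V$ is any bilinear map. The set $\Omega$ is nonempty and open, but it may be arbitrarily small. We first see what (L1) and (L2) imply on the boundary.

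**Lemma 3.7** *Let $\mathcal K'\subseteq V$ be a proper cone, and suppose that (L1) and (L2) hold with $\mathcal K'$ in place of $\mathcal K^*$. Then each $x\in\partial\mathcal K$ admits a nonzero $s\in\mathcal K'$ with $x\diamond s=0$.*

**Proof :** Write $x\diamond s=\Lambda(x)s=\Lambda'(s)x$. For $x\in\operatorname{int}\mathcal K$ the range of $\Lambda(x)$ contains $\Omega$. So $\Lambda(x)$ is invertible, and the open set $\Lambda(x)^{-1}\Omega$ lies in $\operatorname{int}\mathcal K'$. Likewise $\Lambda'(s)^{-1}\Omega\subseteq\operatorname{int}\mathcal K$ for $s\in\operatorname{int}\mathcal K'$.

Let $x\in\partial\mathcal K$ be the limit of interior points $x_k$. If $\Lambda(x)$ were invertible, then by continuity $\Lambda(x)^{-1}\Omega$ would be an open subset of $\mathcal K'$. For $w\in\Omega$ and $s=\Lambda(x)^{-1}w$, we would get $x=\Lambda'(s)^{-1}w\in\operatorname{int}\mathcal K$. So $\Lambda(x)$ is singular.

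Choose $w\in\Omega$ outside its range. The points $s_k:=\Lambda(x_k)^{-1}w\in\mathcal K'$ have no convergent subsequence, so $\|s_k\|\to\infty$. Any limit point of $s_k/\|s_k\|$ is the required $s$. □

**Proposition 3.8** *Suppose that (L1) holds, and that each $x\in\partial\mathcal K$ admits a nonzero $s\in\mathcal K^*$ with $\langle x,s\rangle=0$ and $x\diamond s=0$. Then $\mathcal K$ is symmetric.*

**Proof :** Let $\mathfrak g=\mathfrak g(\mathcal K)$, let $G$ be the identity component of the automorphism group of $\mathcal K$, and fix $x_0\in\operatorname{int}\mathcal K$. For $\xi\in V$ define the operator $M_\xi$ by
$$\langle M_\xi x,s\rangle=\langle\xi,x\diamond s\rangle .$$
By Lemma 2.5, $M_\xi\in\mathfrak g$. For $x\in\operatorname{int}\mathcal K$, the map $\xi\mapsto M_\xi x$ is the adjoint of $s\mapsto x\diamond s$, and so it is invertible by (L1). Hence every orbit of $G$ in $\operatorname{int}\mathcal K$ is open. By connectedness there is only one orbit, so $\mathcal K$ is homogeneous.

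Next we use the integral from the proof of the Lyapunov lemma in [11], now to obtain a necessary condition. Suppose all eigenvalues of $M_\xi$ have positive real part. Then
$$x:=\int_0^\infty\exp(-tM_\xi)\,x_0\,dt$$
lies in $\operatorname{int}\mathcal K$ and satisfies $M_\xi x=x_0$. Any $w\in\Omega$ equals $x\diamond s$ for some $s\in\mathcal K^*$. Therefore
$$\langle\xi,w\rangle=\langle M_\xi x,s\rangle=\langle x_0,s\rangle\ge0\qquad\text{for all }w\in\Omega.\tag{3.7}$$

Consider the real algebraic group $H:=\{T\in GL(V):T\mathfrak gT^{-1}=\mathfrak g\}$, which contains $G$. If $T\in H$ is close to $I$, then
$$T(\operatorname{int}\mathcal K)=TGx_0=GTx_0=\operatorname{int}\mathcal K .$$
So $H$ has Lie algebra $\mathfrak g$.

Let $\mathfrak n$ be the Lie algebra of the unipotent radical of $H$. It is an ideal of $\mathfrak g$ consisting of nilpotent operators. By Engel's theorem, its common kernel on any composition factor of the $\mathfrak g$-module $V$ is a nonzero submodule, and hence the whole factor. Thus adding an element of $\mathfrak n$ to an element of $\mathfrak g$ does not change the eigenvalues.

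We show that $\mathfrak n=0$. Given $N\in\mathfrak n$, choose $\xi_0$ and $\xi$ with $M_{\xi_0}x_0=x_0$ and $M_\xi x_0=Nx_0$. The operators $R_0:=M_{\xi_0}-I$ and $R:=M_\xi-N$ lie in $\mathfrak g$ and annihilate $x_0$. For every real $t$,
$$M_{\xi_0+t\xi}=I+(R_0+tR)+tN$$
has the same eigenvalues as $I+(R_0+tR)$. By Lemma 2.5 these have real part $1$. So (3.7) gives $\langle\xi_0+t\xi,w\rangle\ge0$ for all real $t$ and all $w\in\Omega$. As $\Omega$ is open, $\xi=0$. Then $Nx_0=0$, and Lemma 2.5 gives $N=0$.

The passage from here to self-duality is classical (compare [17]), and we include it for completeness. By Theorem 2.6, $\mathfrak g$ is closed under adjoints for some inner product. Let $\mathcal K'$ be the dual of $\mathcal K$ for that inner product. Then $\mathfrak g(\mathcal K')=\mathfrak g$. The dual of a homogeneous cone is homogeneous [16], so $\operatorname{int}\mathcal K'$ is also an orbit of $G$.

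The two interiors meet. Otherwise some $z\ne0$ would pair nonnegatively with $\mathcal K$ and nonpositively with $\mathcal K'$. Such a $z$ lies in $\mathcal K'$, and so would pair nonpositively with itself. Orbits that meet coincide, and therefore $\mathcal K=\mathcal K'$. □

This leads to our second main theorem.

**Theorem 3.9** *For a proper cone $\mathcal K\subseteq V$, the following are equivalent.*

1. *$\mathcal K$ is symmetric.*
2. *Some bilinear map $\diamond:V\times V\to V$ and nonempty open set $\Omega$ satisfy (C1) and (L1).*
3. *Some bilinear map $\diamond:V\times V\to V$ and nonempty open set $\Omega$ satisfy (C2), (L1) and (L2).*

**Proof :** Suppose $\mathcal K$ is symmetric. By Theorem 2.3 it is the cone of squares of a Jordan product $\bullet$ with an associative inner product $\langle x,Ty\rangle$, where $T\succ0$. Then $\mathcal K^*=T\mathcal K$. By Theorem 2.3 and Lemma 2.4, the map $x\diamond s:=x\bullet T^{-1}s$ and the set $\Omega=\operatorname{int}\mathcal K$ satisfy all four conditions.

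Conversely, statement 2 gives the hypothesis of Proposition 3.8, because each boundary point has a supporting hyperplane. Statement 3 gives it by Lemma 3.7 and (C2). □

**Example** Condition (L2) cannot be dropped from statement 3. Any proper cone lies in $\mathbb R^n_+$ in suitable coordinates. With dual coordinates for $s$, the componentwise product satisfies (C2) and (L1) for $\Omega=\operatorname{int}\mathbb R^n_+$.

**Example** If $\Omega$ is allowed to be a single point, all four conditions hold on every homogeneous cone, symmetric or not. Such a cone has a simply transitive group of automorphisms containing the dilations [16]. Take a basis $M_1=I,M_2,\dots,M_n$ of its Lie algebra, identify $V$ with $\mathbb R^n$, and set
$$x\diamond s:=(\langle M_ix,s\rangle)_{i=1}^n,\qquad w:=(\operatorname{Trace}M_i)_{i=1}^n .$$
Condition (C2) is clear. For a complementary pair, $\langle\exp(tM_i)x,s\rangle$ is minimal at $t=0$, which gives (C1).

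Let $F$ be the logarithm of the characteristic function of $\mathcal K$. Then $F(Tx)=F(x)-\log|\det T|$ for automorphisms $T$, and $-\nabla F$ maps $\operatorname{int}\mathcal K$ onto $\operatorname{int}\mathcal K^*$ (Chapter I of [3]). Differentiating the first property gives $x\diamond(-\nabla F(x))=w$, so (L1) and (L2) hold for $\Omega=\{w\}$.

Thus every homogeneous cone has a central path given by bilinear equations. Over symmetric cones the weight can also be varied: for strictly feasible problems, (3.1) with the Jordan product is solvable for all $w\in\operatorname{int}\mathcal K$ (Monteiro and Pang [7], Yoshise [20]). No other cone allows an open set of weights.

**Corollary 3.10** *Let $\diamond$ satisfy (C1) or (C2), and let $\Omega$ be nonempty and open. If (3.1) is solvable for every $w\in\Omega$ and every strictly feasible pair $(P)$, $(D)$ over $\mathcal K$, then $\mathcal K$ is symmetric.*

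**Proof :** Taking $A=I$ and $b\in\operatorname{int}\mathcal K$ gives (L1). Taking $Y=\{0\}$ and $c\in\operatorname{int}\mathcal K^*$ gives (L2). Now apply Theorem 3.9. □

Finally we return to algebras, where the conclusion concerns the product as well as the cone.

**Corollary 3.11** *For a Euclidean algebra with identity and $\mathcal K=\mathcal K(\mathcal J)$, the following are equivalent.*

1. *The Jordan identity holds.*
2. *$\mathcal K=\mathcal K^*$.*
3. *For all $x\in\operatorname{int}\mathcal K$ and $w\in\mathcal K$, there is an $s\in\mathcal K$ with $x\bullet s=w$.*
4. *If $x\in\mathcal K$, $s\in\mathcal K^*$ and $\langle x,s\rangle=0$, then $x\bullet s=0$.*

**Proof :** By Theorems 2.3 and 3.6 and Lemma 2.4, it remains to derive statement 2 from each of statements 3 and 4.

Assume statement 3. Then $L(x)$ is invertible on the connected set $\operatorname{int}\mathcal K$, and $L(e)=I$. So $L(x)\succ0$ there, and $\mathcal K\subseteq\mathcal K^*$. By commutativity, Lemma 3.7 applies with $\mathcal K'=\mathcal K$ and shows that $L(x)$ is singular on $\partial\mathcal K$. The connected set $\operatorname{int}\mathcal K^*$ therefore contains $e$ and misses $\partial\mathcal K$, so it lies in $\mathcal K$.

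Assume statement 4. Since $\langle L(u)x,s\rangle=\langle u,x\bullet s\rangle$, Lemma 2.5 gives $L(u)\in\mathfrak g(\mathcal K)$ for all $u$. By self-adjointness, also $L(u)\in\mathfrak g(\mathcal K^*)$. Let $x$ be interior to either cone. If $L(u)x=0$, then Lemma 2.5 gives $L(u)=0$, and so $u=0$. Thus $u\mapsto L(u)x$ is invertible, and the group generated by the operators $\exp L(u)$ has open orbits in both interiors. Each interior is then the orbit of $e$. □

## 4 Conclusion

For a commutative algebra with an identity and an associative inner product, three properties used in [11] are each equivalent to the Jordan identity: self-duality, bilinear complementarity and the Lyapunov lemma. Among all proper cones, only the symmetric ones have a square bilinear complementarity system that obeys the Lyapunov lemma for an open set of weights. An extension of the analysis in [11] to other cones, even homogeneous ones, must therefore do without such a lemma or without bilinearity.

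We leave two questions open. The first is whether a self-dual cone of sums of squares must still be symmetric when the algebra has no identity, although the product need not then be Jordan. The second is whether (L1) and (L2) alone, for a nonempty open $\Omega$, force a proper cone to be symmetric.

## 5 Appendix

We keep the notation $c$, $Z$, $W$, $C$, $a$ and $m$ of Proposition 3.2.

**Claim 3.3** *If $h\in Z$ satisfies $\langle h,u^2\rangle>m(u)$ for all nonzero $u\in Z$, then $\langle h,b^2\rangle\ge\langle a^2,b^2\rangle$ for all $b\in Z$.*

**Proof :** We construct two parabolic arcs in $\mathcal K^*$ and take their inner product. Membership in $\mathcal K^*$ is checked by the following standard second-order test, proved at the end.

**Lemma 5.1** *Let $T_0,T_1,T_2$ be self-adjoint operators, where $T_0\succeq0$ has kernel $E$ and pseudoinverse $T_0^+$. Suppose that $T_1E\subseteq E^\perp$, and that*
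$$\langle u,T_2u\rangle>\langle T_1u,T_0^+T_1u\rangle\qquad\text{for all nonzero }u\in E .$$
*Then $T_0+tT_1+t^2T_2\succ0$ for all small $t\ne0$.*

The first arc is
$$x(t):=c+2t\,Ca+t^2h .$$
Write $L(x(t))=T_0+tT_1+t^2T_2$. Here $T_0=L(c)$ has kernel $Z$. For nonzero $u\in Z$ we have $T_1u=2L(u)Ca\in W$, and
$$\langle T_1u,T_0^+T_1u\rangle=m(u)<\langle h,u^2\rangle=\langle u,T_2u\rangle .$$
So $x(t)\in\mathcal K^*$ for small $t$.

For the second arc, let $b\in Z$ and $\epsilon>0$, and put
$$y:=b^2+\epsilon(e-c)\in Z,\qquad q:=\langle a,L(y)a\rangle .$$
Then $L(y)\succeq\epsilon L(e-c)$ and $y\bullet c=0$. As $c$ is primitive, the kernel of $L(y)$ is exactly $\mathbb Rc$. Define
$$s(t):=y-t\,C^{-1}L(y)a+t^2\,\frac{q+\epsilon}{\|c\|^2}\,c ,$$
and now write $L(s(t))=T_0+tT_1+t^2T_2$. Then $T_0=L(y)$ and $T_1c=-L(y)a\in W$, and
$$\langle T_1c,T_0^+T_1c\rangle=q<q+\epsilon=\langle c,T_2c\rangle .$$
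So $s(t)\in\mathcal K^*$ for small $t$.

Since $\mathcal K^*\subseteq\mathcal K$, the two arcs have a nonnegative inner product. The spaces $\mathbb Rc$, $W$ and $Z$ are mutually orthogonal, and hence
$$0\le\langle x(t),s(t)\rangle=t^2\big((q+\epsilon)-2q+\langle h,y\rangle\big).$$
Thus $\langle h,y\rangle\ge q-\epsilon=\langle a^2,y\rangle-\epsilon$. Letting $\epsilon\downarrow0$ proves the claim. □

**Proof of Lemma 5.1 :** Write the operator in blocks with respect to $E\oplus E^\perp$. The block on $E^\perp$ is $T_0|_{E^\perp}+O(t)$, which is positive definite for small $t$. Its Schur complement is the quadratic form on $E$ given by
$$t^2\big(\langle u,T_2u\rangle-\langle T_1u,T_0^+T_1u\rangle\big)+O(t^3)\,\|u\|^2 ,$$
which is positive definite for small $t\neq0$. □
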